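# The Maximal Leakage-Distortion Tradeoff in Real Time: The Exact Logarithmic Term for Regular I.I.D. Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With block codes, the smallest distortion achievable under a maximal leakage budget of $R$ nats per record approaches Shannon's distortion-rate function $D(R)$. Sanitizing records separately is generally worse. We study a curator who must publish each of $n$ records on arrival, with finite alphabets and $n$ known in advance. For a known i.i.d. prior satisfying a regularity condition, we prove that the optimal distortion is $D(R)+(c+o(1))\log n/(bn)$. Here $b$ is the slope parameter of the distortion-rate problem, and $c\geq 1/2$ is the value of an explicit finite-dimensional convex program. Under Hamming distortion, the condition holds for every full-support prior at all but finitely many rates between zero and the entropy. A randomized mechanism with two counters attains the optimum. Under the same condition, a curator who sees the whole dataset first has coefficient $1/2$, while real-time mechanisms without randomness or without private memory stay bounded away from $D(R)$. We extend the logarithmic term to finite sets of regular priors. We also find the first-order limit for arbitrary sets of i.i.d. priors and for totally ergodic priors.

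## I. Introduction

How much utility does a curator lose by publishing each record the moment it arrives? Meter readings, locations and message lengths often cannot be held back until a large dataset has been collected. The privacy guarantee must nevertheless cover everything that is eventually published.

In this paper, we measure privacy by maximal leakage [1], which bounds how much the published data improves an adversary's chance of guessing any function of the original data. We measure utility by expected distortion.

The tradeoff between the two has been studied at two extremes. For a single record, Saeidian, Cervia, Oechtering and Skoglund [2] found the optimal mechanism under Hamming distortion: it discloses the likely symbols and suppresses the unlikely ones. For a class of costs arising in side channels, Wu, Wagner and Suh [3] showed that a mixture of two deterministic mechanisms is optimal. For long i.i.d. datasets, Issa, Wagner and Kamath [1] showed that rate-distortion codes are asymptotically optimal and that memoryless mechanisms generally are not. The redundancy of these codes is $\frac12\log n$ nats under regularity conditions [4], [5]; see [6] for recent variable-length results. Such codes read the whole dataset before producing any output.

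Real-time release has been studied under other privacy measures, including directed information [7] and Rényi differential privacy [8]. In source coding, the closest result is due to Neuhoff and Gilbert [9]. They showed that causal codes for an i.i.d. source do no better than time-sharing between entropy-coded scalar quantizers. One might therefore expect real-time release to cost a constant distortion per record. We show that it does not, and we answer three questions:

- For a known, regular i.i.d. prior, what is the smallest real-time distortion, including its logarithmic term, and which mechanism attains it?
- What is lost if the prior is only known to belong to a set?
- How do real-time mechanisms compare with offline mechanisms, and with mechanisms that lack randomness or private memory?

The first-order limits follow by truncating an information density, a familiar device that resembles a privacy filter [10]. Our main contribution is the logarithmic term (Theorem 6). Left alone, the accumulated information density fluctuates by order $\sqrt n$, so the curator has to steer it toward the budget. Similar steering causes logarithmic regret in online allocation [11], [12]. Here, however, only part of the deviation can be inferred from the published symbols. Correcting the remaining part is more expensive, and doing so also reveals it. This is a control problem with a nonclassical information pattern, for which linear strategies need not be optimal [13]. We prove that a linear strategy is asymptotically optimal among all real-time mechanisms.

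Our mechanism uses a Kalman-type filter, as in Gaussian sequential rate-distortion theory [14]. Our converse expands one relative entropy both forward and backward in time, an idea related to Föllmer's work on diffusions [15]. Its anti-concentration step is of the kind used for offline codes, for example in [6].

Section II introduces the model and notation. Sections III, IV and V treat the three questions in order, and Section VI concludes.

## II. Preliminaries and Notation

### A. Maximal Leakage and Real-Time Mechanisms

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, the distortion $d:\mathcal X\times\mathcal Y\to\mathbb R$ is arbitrary, and logarithms are natural. Unless stated otherwise, the records $X_1,\dots,X_n$ are i.i.d. with a prior $\pi$ of full support. The maximal leakage of a mechanism $P$ is
$$
\mathcal L(P)=\log\sum_{y^n}\max_{x^n}P(y^n\mid x^n).
$$
It is at least $I(X^n;Y^n)$, and post-processing cannot increase it [1].

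**Definition 1.** A mechanism is *real-time* if $P(y^n\mid x^n)=\prod_t P(y_t\mid x^t,y^{t-1})$. We write $D_n(\pi,R)$ for the minimum of $\frac1n\mathbb E\sum_t d(X_t,Y_t)$ over real-time mechanisms with $\mathcal L(P)\leq nR$.

To *suppress* a record means to publish a fixed symbol in its place. The letter $C$ and the $O(\cdot)$ notation stand for constants independent of $n$ and $t$.

**Lemma 2.** Let $P$ be real-time, let $Q_n$ be a distribution on $\mathcal Y^n$, and let $\gamma\geq\log(n+1)$. Run $P$, but suppress all records from the first time $t$ at which the drawn symbol would make
$$
P(y^t\mid x^t)>\frac{e^\gamma}{n+1}\,Q_n(y^t).
$$
The resulting real-time mechanism has maximal leakage at most $\gamma$.

*Proof.* Append to the output the number $T$ of unsuppressed records. For every input, the probability of $\{T=t,\,Y^t=y^t\}$ is at most $e^\gamma Q_n(y^t)/(n+1)$. Sum over $y^t$ and $t=0,\dots,n$. ∎

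### B. The Distortion-Rate Function

Let $D(\pi,R)=\min\{\mathbb E\,d(X,Y):X\sim\pi,\ I(X;Y)\leq R\}$. Since maximal leakage dominates mutual information, $D_n(\pi,R)\geq D(\pi,R)$.

Given $b>0$ and a distribution $Q$ on $\mathcal Y$ with support $\mathcal Y_+$, put
$$
W(x\mid y)=\frac{\pi(x)e^{-bd(x,y)}}{\sum_{y'}Q(y')e^{-bd(x,y')}},\qquad \mu(x,y)=Q(y)W(x\mid y).
$$
The first marginal of $\mu$ is $\pi$, and we write $\mu(x,y)=\pi(x)V(y\mid x)$.

**Definition 3.** A prior $\pi$ is *regular* at rate $R>0$ if $b$ and $Q$ can be chosen so that:

1. the mutual information of $\mu$ is $R$;
2. $\sum_xW(x\mid y)$ equals $1$ for $y\in\mathcal Y_+$ and is less than $1$ otherwise;
3. the vectors $W(\cdot\mid y)$, $y\in\mathcal Y_+$, are linearly independent.

The first two conditions are the usual optimality conditions with strict slackness. Hence $D:=\mathbb E_\mu d=D(\pi,R)$.

**Example 4.** Take Hamming distortion, and let $\ell>0$ be smaller than the second largest entry of $\pi$. Erokhin's solution [16] is
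$$
Q(y)\propto(\pi(y)-\ell)^+,\qquad e^b=1+\frac1\ell\sum_y(\pi(y)-\ell)^+,\qquad W(x\mid y)=\min\{\pi(x),\ell\}\,e^{b\mathbf 1(x=y)}.
$$
Condition 3 always holds, and condition 2 holds unless $\ell$ is an entry of $\pi$. The rate is continuous in $\ell$, with limits $H(\pi)$ and $0$ at the two endpoints. Thus every prior is regular at all but finitely many rates in $(0,H(\pi))$.

For a regular prior, define
$$
\xi(x,y)=\log\frac{W(x\mid y)}{\pi(x)}-R,\qquad \xi_t=\xi(X_t,Y_t),\qquad S_t=\sum_{s\leq t}\xi_s .
$$
The function $\xi+bd$ depends only on $x$, and $\mathbb E_\mu\xi=0$. The *excess distortion* of any mechanism therefore satisfies
$$
\Delta(P):=b\Big(\mathbb E\sum_{t=1}^n d(X_t,Y_t)-nD\Big)=-\mathbb E S_n. \tag{1}
$$

Since $R>0$, we have $|\mathcal Y_+|\geq2$. For every $y\in\mathcal Y_+$, the function $\xi(\cdot,y)$ is nonconstant. Otherwise $W(\cdot\mid y)=\pi=\sum_{y'}Q(y')W(\cdot\mid y')$, contrary to condition 3.

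### C. Projections

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mu)$, and let $\mathcal H$ be its subspace of mean-zero functions. We write $\mathsf E_X$ and $\mathsf E_Y$ for conditional expectation under $\mu$ given $X$ and given $Y$. Both are orthogonal projections.

By condition 3, some function $f(x)$ satisfies $\mathsf E_Yf=\mathsf E_Y\xi$. Among all such $f$, choose the one for which $z=\xi-f$ has the smallest norm. Then $\mathsf E_Yz=0$, and
$$
\langle\xi,k\rangle=\langle z,k\rangle\quad\text{whenever }\mathsf E_Xk=0. \tag{2}
$$
Also $z\neq0$, since otherwise $X$ and $Y$ would be independent under $\mu$. Put $a=1/\|z\|^2$.

**Lemma 5.** There is a function $q(y)$ in $\mathcal H$ such that $v=a(z+q)$ satisfies $\mathsf E_Xv=0$ and $\langle\xi,v\rangle=1$.

*Proof.* View $\mathsf E_Y$ as a map from mean-zero functions of $x$ to mean-zero functions of $y$. Its adjoint is $\mathsf E_X$. By the minimality of $\|z\|$, the function $\mathsf E_Xz$ is orthogonal to the kernel of this map. Hence $\mathsf E_Xz=-\mathsf E_Xq$ for some $q(y)$ in $\mathcal H$. By (2), $\langle\xi,v\rangle=\langle z,v\rangle=1$. ∎

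## III. Known Prior Distribution

For $k\in\mathcal H$ with $\mathsf E_Xk=0$, let
$$
r_k=\mathsf E_Y(\xi+k),\qquad N(k)=\|\xi+k-r_k\|^2,\qquad p(k)=\|k\|^2-N(k).
$$
Define
$$
c(\pi,R)=\frac12\min_{k:\ \mathsf E_Xk=0,\ p(k)>0}F(k),\qquad F(k)=\frac{\|k\|^2}{p(k)}+a\|r_k\|^2. \tag{3}
$$

**Theorem 6.** Suppose $\pi$ is regular at rate $R$, and let $c=c(\pi,R)$. Then
$$
(c-o(1))\log n\ \leq\ bn\big(D_n(\pi,R)-D(\pi,R)\big)\ \leq\ c\log n+O(1).
$$

We first rewrite (3) as a convex program, and then prove the two bounds.

### A. A Convex Form of the Coefficient

For $\mathsf E_Xk=0$ and $p>0$, put
$$
\begin{aligned}
G_0(k,p)&=\frac{\|k\|^2}{p}+a\big(p+\|\xi\|^2+2\langle\xi,k\rangle\big),\\
G_1(k,p)&=1+\frac{N(k)}{p}+a\big(p+\|\xi\|^2+2\langle\xi,k\rangle\big).
\end{aligned}
$$
Both functions are jointly convex in $(k,p)$.

**Lemma 7.** The minimum in (3) is attained, and $2c=\inf_{k,p}\max\{G_0,G_1\}$.

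*Proof.* We have $G_0-G_1=(p(k)-p)/p$ and
$$
\|r_k\|^2=p(k)+\|\xi\|^2+2\langle\xi,k\rangle. \tag{4}
$$
Thus $G_0=G_1$ exactly when $p=p(k)$, and their common value is then $F(k)$. We claim that each $G_i$ approaches its infimum through points where the other function is larger.

By (2), $|\langle\xi,k\rangle|\leq\|k\|/\sqrt a$, so $G_0\geq a\|\xi\|^2$. This bound is approached at $k=0$ as $p\to0$. There $G_1\to\infty$, because $N(0)>0$.

For $G_1$, put $s=\langle z,\xi+k\rangle$. Then $N(k)\geq as^2$ by the Cauchy–Schwarz inequality, and (2) gives
$$
G_1=a\|\xi-z\|^2+\frac{N(k)-as^2}{p}+\frac{a(s+p)^2}{p}.
$$
Take $k=-\lambda v$ and $p=-s=\lambda-\langle z,\xi\rangle$, and let $\lambda\to\infty$. Since $v-\mathsf E_Yv=az$, the quantity $N(k)-as^2$ does not depend on $\lambda$. Hence $G_1$ tends to its infimum. Moreover,
$$
p(k)-p=a^2\|q\|^2\lambda^2+(2a\langle z,\xi\rangle-1)\lambda+O(1).
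$$
This tends to $+\infty$, because $q=0$ implies $a\langle z,\xi\rangle=\langle v,\xi\rangle=1$. The claim follows.

Now take a point where $G_i$ is the larger function. Join it to a near-minimizer of $G_i$ at which the order is reversed. The segment crosses $\{G_0=G_1\}$. By convexity, the value of $G_i$ at the crossing is at most its initial value plus an arbitrarily small amount. Hence $\inf\max\{G_0,G_1\}=\inf F$.

On a sublevel set of $F$, (4) gives $\|k\|^2\leq Cp(k)\leq C'(1+\|k\|)$, so $k$ is bounded. Also $p(k)$ stays away from zero, since otherwise $k\to0$ while $p(0)<0$. The sublevel set is therefore compact. ∎

### B. Upper Bound

Let $k$ attain (3), and write $p=p(k)$ and $r=r_k$.

*The mechanism.* The curator keeps two counters, starting from $A_0=B_0=0$. At time $t$, it sets
$$
\tau=n-t+1,\qquad \alpha_t=\frac{A_{t-1}}{\tau},\qquad \beta_t=\frac{B_{t-1}}{p\tau},\qquad u_t=\beta_tk-\alpha_tv,
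$$
and draws $Y_t$ from the channel
$$
V_t(y\mid x)=V(y\mid x)\big(1+u_t(x,y)\big).
$$
With $Q_t(y)=Q(y)(1-a\alpha_tq(y))$, it then updates the counters so that
$$
\begin{aligned}
A_t&=A_{t-1}+r(Y_t)+\alpha_t\big(\langle r,v\rangle-1\big),\\
A_t+B_t&=L_t:=\sum_{s\leq t}\Big(\log\frac{V_s(Y_s\mid X_s)}{Q_s(Y_s)}-R\Big).
\end{aligned}
$$
We can read $L_t$ as the amount overspent so far, $A_t$ as a public estimate of it, and $B_t$ as the private remainder. Note that $Q_t$ depends only on $Y^{t-1}$.

Let $Z_t=(A_t,wB_t)^\top$, and let $T$ be the first time at which $|Z_t|>\eta(n-t)$ or $n-t=\tau_*$. All records after time $T$ are suppressed. The constants are chosen in this order: $w\geq1$ large, $\eta\in(0,R/4]$ small, and the integer $\tau_*$ large.

For small $\eta$, we have $|u_t|\leq1/2$ and $|a\alpha_tq|\leq1/2$ whenever $t\leq T$. Since $\mathsf E_Xu_t=0$, both $V_t(\cdot\mid x)$ and $Q_t$ are probability distributions. The increments of $Z_t$ are bounded independently of $\tau_*$, so
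$$
|L_T|\leq2|Z_T|\leq \tfrac R2(n-T)+C. \tag{5}
$$

*Leakage.* For any input, the probability of $\{T=t,\,Y^t=y^t\}$ is either zero or $e^{tR+L_t}\prod_{s\leq t}Q_s(y_s)$. Appending $T$ to the output and using (5), we obtain
$$
e^{\mathcal L(P)}\leq e^{nR}\sum_{j\geq\tau_*}e^{C-Rj/2}\leq e^{nR}
$$
for large $\tau_*$.

*Dynamics.* Let $\mathcal F_t=\sigma(X^t,Y^t)$. On $\{T\geq t\}$, the conditional law of $(X_t,Y_t)$ given $\mathcal F_{t-1}$ is $\mu(1+u_t)$. The increment of $L_t-S_t$ has conditional mean
$$
\varepsilon_t=\mathbb E_\mu\Big[(1+u_t)\log\frac{1+u_t}{1-a\alpha_tq}\Big]=\frac12\|\beta_tk-a\alpha_tz\|^2+O\Big(\frac{|Z_{t-1}|^3}{\tau^3}\Big). \tag{6}
$$
By Lemma 5, the increments of $A_t$ and $B_t$ have conditional means $\beta_t\langle r,k\rangle-\alpha_t$ and $\beta_t\langle\xi-r,k\rangle+\varepsilon_t$. The definitions of $p$ and $r$ give
$$
2\langle\xi-r,k\rangle+\|\xi-r\|^2=-p,\qquad \langle r,\xi-r\rangle=-\langle r,k\rangle. \tag{7}
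$$
Consequently, the increment $\zeta_t=Z_t-Z_{t-1}$ satisfies
$$
\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=-\frac{MZ_{t-1}}{\tau}+O\Big(\frac{|Z_{t-1}|^2}{\tau^2}\Big),\qquad 
\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_{t-1}]=\Gamma+O\Big(\frac{|Z_{t-1}|}{\tau}\Big). \tag{8}
$$
Here $\Gamma$ is the covariance matrix of $(r,w(\xi-r))$ under $\mu$, and
$$
M=\begin{pmatrix}1&-\langle r,k\rangle/(wp)\\0&\ \frac12+\|\xi-r\|^2/(2p)\end{pmatrix}.
$$
Both diagonal entries exceed $1/2$, because $\xi$ is not a function of $y$. For large $w$, there is therefore a $\rho\in(1/2,1)$ with $M+M^\top\succ2\rho I$. By (7), the matrix $\Sigma=\operatorname{diag}(\|r\|^2,w^2p)$ solves
$$
M\Sigma+\Sigma M^\top-\Sigma=\Gamma. \tag{9}
$$

*Moments.* Put $\nu_j(t)=\mathbb E[|Z_t|^{2j};T\geq t]$. For small $\eta$ and large $\tau_*$, Taylor's formula and (8) give
$$
\nu_j(t)\leq(1-2j\rho/\tau)\,\nu_j(t-1)+C\big(1+\nu_{j-1}(t-1)\big),\qquad j=1,2,3.
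$$
Since $2\rho>1$ and $(\tau-1)^j\geq\tau^j-j\tau^{j-1}$, induction on $j$ and $t$ yields $\nu_j(t)\leq C_j(n-t)^j$. Markov's inequality then gives $\mathbb P(T=t)\leq C(n-t)^{-3}$ for $t<n-\tau_*$. Hence
$$
\mathbb E(n-T)=O(1). \tag{10}
$$

Next, let $\Sigma_t=\mathbb E[Z_tZ_t^\top;T\geq t]$. By (8) and the moment bounds,
$$
\Sigma_t\preceq(I-M/\tau)\,\Sigma_{t-1}(I-M/\tau)^\top+\Gamma+C\tau^{-1/2}I.
$$
By (9),
$$
(I-M/\tau)(\tau\Sigma)(I-M/\tau)^\top+\Gamma=(\tau-1)\Sigma+O(1/\tau).
$$
Also $(I-M/\tau)(I-M/\tau)^\top\preceq(1-2\rho/\tau)I$ for large $\tau_*$, and $\sqrt{\tau-1}\geq\sqrt\tau\,(1-1/\tau)$. Another induction gives
$$
\Sigma_t\preceq(n-t)\Sigma+C'\sqrt{n-t}\;I. \tag{11}
$$

*Distortion.* The main term of (6) is a nonnegative quadratic form in $Z_{t-1}/\tau$. Thus (11) implies
$$
\mathbb E[\varepsilon_t;T\geq t]\leq\frac1{2\tau}\Big(\frac{\|k\|^2}{p}+a\|r\|^2\Big)+O(\tau^{-3/2})=\frac c\tau+O(\tau^{-3/2}).
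$$
Finally, by (1), (5) and (10),
$$
\Delta(P)=\mathbb E(L_T-S_T)-\mathbb EL_T-\mathbb E(S_n-S_T)\leq c\log n+O(1).
$$
This proves the upper bound in Theorem 6. ∎

### C. Lower Bound

Take an optimal real-time mechanism for each $n$. By the upper bound, its excess distortion $\Delta$ is $O(\log n)$. From these mechanisms we will extract a pair $(k,p)$ for which both $G_0$ and $G_1$ are at most $2\liminf\Delta/\log n$.

We allow the second argument of the relative entropy $\mathrm{KL}$ to have mass less than one. We will twice use the variational inequality
$$
\mathrm{KL}(\nu\|\omega)\geq\int\phi\,d\nu-\log\int_E e^\phi\,d\omega,\qquad\text{valid whenever }\nu(E)=1. \tag{12}
$$

*Step 1: the leakage constraint.* There is a distribution $Q_n$ with $P(y^n\mid x^n)\leq e^{nR}Q_n(y^n)$. Equivalently,
$$
\mathbb P(x^n,y^n)\leq Q_n(y^n)W^n(x^n\mid y^n)e^{-S_n}.
$$
Hence $\mathbb Ee^{S_n}\leq1$. Together with (1), this gives
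$$
\mathbb E|S_n|\leq\Delta+2,\qquad K:=\mathrm{KL}(P_{X^nY^n}\|P_{Y^n}W^n)\leq\Delta. \tag{13}
$$

Let $P_t$ be the law of $(X_t,Y_t)$ given $\mathcal F_{t-1}$, and let $\hat Q_t$ be the law of $Y_t$ given $Y^{t-1}$. Put $\omega_t(x,y)=\hat Q_t(y)W(x\mid y)$ and $\kappa_t=\mathrm{KL}(P_t\|\omega_t)$. The chain rule gives $K=\sum_t\mathbb E\kappa_t$.

If $|\omega_t|$ denotes total mass, Pinsker's inequality gives
$$
\kappa_t\geq\tfrac12\big\|P_t-\omega_t/|\omega_t|\big\|_1^2+1-|\omega_t|.
$$
Thus $\|P_t-\omega_t\|_1\leq C\sqrt{\kappa_t}$, and condition 2 gives $\hat Q_t(\mathcal Y\setminus\mathcal Y_+)\leq C\kappa_t$. Because the mechanism is real-time, the first marginal of $P_t$ is $\pi=\sum_yQ(y)W(\cdot\mid y)$. Comparing first marginals and using condition 3, we get $\|\hat Q_t-Q\|_1\leq C\sqrt{\kappa_t}$. Therefore
$$
\|P_t-\mu\|_1+\|\omega_t-\mu\|_1\leq C\sqrt{\kappa_t},\qquad \mathbb P(Y_t\notin\mathcal Y_+)\leq C\,\mathbb E\kappa_t. \tag{14}
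$$

*Step 2: averaged moments.* Put
$$
\delta=\frac1{\log n},\qquad \tau_t=n-t+\lceil\delta^{-3}\rceil,\qquad m=\lfloor n/2\rfloor .
$$
From now on, sums over $t$ range over $m<t\leq n$. Then $\Lambda:=\sum_t1/\tau_t\sim\log n$. Writing $[\cdot]_\delta$ for clipping to $[-\delta,\delta]$, define
$$
\theta_t=\Big[\frac{S_{t-1}}{\tau_{t-1}}\Big]_\delta,\qquad \hat\theta_t=\mathbb E[\theta_t\mid Y^{t-1}],\qquad \tilde\theta_t=\theta_t-\hat\theta_t,\qquad \chi_t=\mathbf 1(|\theta_t|\leq\delta/2).
$$
Define a number $p$ and a function $k$ on $\mathcal X\times\mathcal Y_+$ by
$$
p=\frac1\Lambda\sum_t\mathbb E\tilde\theta_t^2,\qquad k=\frac1\Lambda\sum_t\mathbb E\Big[\tilde\theta_t\Big(\frac{P_t}{\mu}-1\Big)\Big].
$$
Define $\hat p$ and $\hat k$ in the same way from $\hat\theta_t$. By (13), (14) and the Cauchy–Schwarz inequality,
$$
\|k\|\leq C\sqrt p,\qquad \|\hat k\|\leq C\sqrt{\hat p},\qquad \|\mathsf E_Xk\|+\|\mathsf E_X\hat k\|=O(\delta). \tag{15}
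$$
The last bound again uses that $P_t$ has first marginal $\pi$.

All error terms below are $O(e_t)$, where $e_t=\delta(\mathbb E\theta_t^2+\mathbb E\kappa_t+1/\tau_t)$. Indeed, since $|\theta_t|\leq\delta$ and $\tau_t\geq\delta^{-3}$, each of
$$
\frac{\mathbb P(\chi_t=0)}{\tau_t},\quad \frac{\mathbb E\sqrt{\kappa_t}}{\tau_t},\quad \mathbb E\big[(\tilde\theta_t^2+\hat\theta_t^2)(\delta+\sqrt{\kappa_t})\big],\quad \delta\,\mathbb P(Y_t\notin\mathcal Y_+) \tag{16}
$$
is $O(e_t)$. Also $\Lambda^{-1}\sum_te_t=O(\delta(1+p+\hat p))$.

*Step 3: the cost of meeting the budget.* Let $H_t(s)=\max_{|\theta|\leq\delta}(\theta s-\tau_t\theta^2/2)$, so that $0\leq H_t(s)\leq\delta|s|$. The maximizer in $H_{t-1}(S_{t-1})$ is $\theta_t$. For large $n$, the value $\theta_t+\chi_t\xi_t/\tau_t$ is admissible in $H_t(S_t)$. Using it, we get
$$
H_t(S_t)-H_{t-1}(S_{t-1})\geq\theta_t\xi_t+\frac{\theta_t^2}2+\chi_t\frac{\xi_t^2+2\theta_t\xi_t}{2\tau_t}.
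$$
Take expectations and sum over $t$. The left side is at most $\delta\,\mathbb E|S_n|=O(1)$. By (14) and (16),
$$
2\langle\xi,k+\hat k\rangle+p+\hat p+\|\xi\|^2\leq O\big(\delta(1+p+\hat p)\big). \tag{17}
$$
Together with (15), this shows that $p,\hat p,k,\hat k$ are bounded. In particular, $\sum_te_t=o(\Lambda)$.

*Step 4: the forward bound.* Fix $g,h\in\mathcal H$ with $\mathsf E_Yh=0$, and extend both by zero to $y\notin\mathcal Y_+$. Apply (12) to $\kappa_t$ with $\phi=\tilde\theta_tg+\hat\theta_th$. Since $|\omega_t|\leq1$,
$$
\log\int e^\phi d\omega_t\leq\int\Big(\phi+\frac{\phi^2}2\Big)d\omega_t+O\big(\delta(\tilde\theta_t^2+\hat\theta_t^2)\big).
$$
The linear term has expectation zero, because $\int h\,d\omega_t=0$ and $\omega_t$ is determined by $Y^{t-1}$. In the quadratic term, (14) lets us replace $\omega_t$ by $\mu$. The cross term then vanishes, since $\mathbb E\tilde\theta_t\hat\theta_t=0$. Summing over $t$ gives
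$$
\frac K\Lambda\geq\langle k,g\rangle-\frac p2\|g\|^2+\langle\hat k,h\rangle-\frac{\hat p}2\|h\|^2-o(1). \tag{18}
$$

*Step 5: the backward bound.* Now suppose that $\mathsf E_Yg=0$ as well. Let $U=\delta\lfloor S_n/\delta\rfloor$. By (13), the integer $U/\delta$ has expected absolute value $O(\log^2n)$. Hence its entropy is $H(U)=O(\log\log n)$. Define
$$
\theta'_t=\Big[\frac{U-\sum_{s>t}\xi_s}{\tau_{t-1}}\Big]_\delta,\qquad 
\phi_t(x)=(\theta'_t-\hat\theta_t)\,g(x,Y_t)+\hat\theta_t\,h(x,Y_t).
$$
Let $\psi_t=\log\sum_xW(x\mid Y_t)e^{\phi_t(x)}$ if $Y_t\in\mathcal Y_+$, and $\psi_t=0$ otherwise. Once $Y^n=y^n$ and $U=u$ are fixed, the function $\phi_t$ and the number $\psi_t$ depend only on $x_{t+1},\dots,x_n$. We claim that
$$
\sum_{x^n}W^n(x^n\mid y^n)\,\mathbf 1(u\leq S_n<u+\delta)\,e^{\sum_t(\phi_t(x_t)-\psi_t)}\leq\frac C{\sqrt n}. \tag{19}
$$

To see this, sum first over $x^m$, which does not appear in the exponent. Suppose at least half of $y_1,\dots,y_m$ lie in $\mathcal Y_+$. Under the normalized product measure, $S_m$ is then a sum of bounded independent variables with variance of order $n$. The Berry–Esseen theorem bounds the probability of any interval of length at most one by $C/\sqrt n$. In the opposite case, condition 2 makes the total mass exponentially small. Now sum over $x_{m+1},\dots,x_n$ in this order. Each sum contributes a factor of at most one, which proves (19).

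The average of $\mathrm{KL}(P_{X^n\mid Y^n,U}\|W^n)$ equals $K+I(X^n;U\mid Y^n)$. Thus (12) and (19) give
$$
K+H(U)\geq\frac12\log n-C+\sum_t\mathbb E\big[\phi_t(X_t)-\psi_t\big]. \tag{20}
$$

We have $U-\sum_{s>t}\xi_s=S_{t-1}+\xi_t+O(\delta)$. Hence $\theta'_t-\theta_t$ is always $O(1/\tau_t)$, and it equals $(\xi_t+O(\delta))/\tau_t$ when $\chi_t=1$. By (14) and (16),
$$
\mathbb E\phi_t(X_t)=\mathbb E\big[\tilde\theta_tg(X_t,Y_t)+\hat\theta_th(X_t,Y_t)\big]+\frac{\langle\xi,g\rangle}{\tau_t}+O(e_t).
$$
The function $\phi_t$ has mean zero under $W(\cdot\mid Y_t)$. Expand $\psi_t$ to second order, replace $\theta'_t$ by $\theta_t$, and then condition on $\mathcal F_{t-1}$. Using (14) and (16) again, we get
$$
\mathbb E\psi_t\leq\tfrac12\|g\|^2\,\mathbb E\tilde\theta_t^2+\tfrac12\|h\|^2\,\mathbb E\hat\theta_t^2+O(e_t).
$$
Substituting into (20) yields
$$
\frac K\Lambda\geq\frac12+\langle k+\xi,g\rangle-\frac p2\|g\|^2+\langle\hat k,h\rangle-\frac{\hat p}2\|h\|^2-o(1). \tag{21}
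$$

*Step 6: the limit.* Pass to a subsequence along which $\Delta/\log n$ tends to its lower limit $c'$ and $p,\hat p,k,\hat k$ converge. We keep the same names for the limits. By (15), $\mathsf E_Xk=\mathsf E_X\hat k=0$. Choose $h=-az$. By (2) and (17),
$$
\langle\hat k,h\rangle-\frac{\hat p}2\|h\|^2=-\frac a2\big(2\langle\xi,\hat k\rangle+\hat p\big)\geq\frac a2\big(p+\|\xi\|^2+2\langle\xi,k\rangle\big).
$$
If $p=0$, then $k=0$ by (15), and the limit of the right side of (21) is unbounded in $g$ because $N(0)>0$. Since $c'$ is finite, we must have $p>0$.

Maximizing over $g$ in the limits of (18) and (21) now gives $2c'\geq G_0(k,p)$ and $2c'\geq G_1(k,p)$. By Lemma 7, $c'\geq c$. This completes the proof of Theorem 6. ∎

**Remark 8.** Theorem 6 also holds, with the same $c$, for maximal $\alpha$-leakage [17] of any fixed order $\alpha>1$. This measure is at most maximal leakage, so the upper bound carries over. It is at least Sibson's information of order $\alpha$. Hence for some $Q_n$, the variable $L=\log(P/Q_n)-nR$ satisfies $\mathbb Ee^{(\alpha-1)L}\leq1$. Together with $\mathbb Ee^{S_n-L}\leq1$, this gives $K\leq\Delta$ and $\mathbb E|S_n|\leq\Delta+O(1)$. The lower bound used the constraint only through these two facts.

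### D. The Size of the Coefficient

**Corollary 9.** Suppose $\pi$ is regular at rate $R$. Then $c\geq1/2$, with equality if and only if $\mathrm{KL}(V(\cdot\mid x)\|Q)=R$ for every $x$. Moreover, with $\sigma^2=\|\xi-\mathsf E_X\xi\|^2$,
$$
\frac{\|\xi\|^2}{2\|z\|^2}\leq c\leq\frac{\|\xi\|^2}{2\sigma^2}. \tag{22}
$$

*Proof.* We have $F(k)=1+N(k)/p(k)+a\|r_k\|^2$. This equals $1$ exactly when $k=-\xi$, which is feasible exactly when $\mathsf E_X\xi=0$.

The lower bound in (22) is the inequality $G_0\geq a\|\xi\|^2$. For the upper bound, take $p=\|\xi\|^2$ and $k=-p(\xi-\mathsf E_X\xi)/\sigma^2$. Then $N(k)\leq\|\xi+k\|^2=\|k\|^2-p$, so $G_1\leq G_0=p/\sigma^2$. ∎

**Example 10.** Consider Hamming distortion at a regular rate. The uniform prior has $c=1/2$ by symmetry. If some symbol $x$ lies outside $\mathcal Y_+$, then $V(\cdot\mid x)=Q$, and so $c>1/2$.

For a fixed prior and small $D$, all symbols lie in $\mathcal Y_+$, and
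$$
b=\log\frac{(|\mathcal X|-1)(1-D)}{D},\qquad z=-b\big(\mathbf 1(x\neq y)-D\big),\qquad \xi-z=-\log\pi(x)-H(\pi).
$$
Both $\|z\|^2$ and $\sigma^2$ equal $b^2D(1+O(D))$. For every nonuniform prior, (22) therefore gives
$$
c\sim\frac{\operatorname{Var}(\log\pi(X))}{2D\log^2(1/D)}\qquad\text{as }D\to0.
$$
In particular, $c$ is unbounded. The uniform prior is the least favorable one in [2], yet it has the smallest possible coefficient.

### E. Priors with Memory

For a stationary prior, let $D^{\mathrm{na}}(R)$ be the infimum of the per-record distortion over all $m$ and all real-time mechanisms on $m$ records with $I(X^m;Y^m)\leq mR$. This is the nonanticipative distortion-rate function, which goes back to Gorbunov and Pinsker [18]. Maximal leakage gives it an exact operational meaning.

**Proposition 11.** Let $R>0$. Suppose the prior is stationary and totally ergodic, meaning that its sequence of consecutive $m$-blocks is ergodic for every $m$. Then the smallest real-time distortion subject to $\mathcal L(P)\leq nR$ converges to $D^{\mathrm{na}}(R)$.

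*Proof.* *Lower bound:* maximal leakage is at least mutual information.

*Upper bound:* take a nearly optimal mechanism on $m$ records. After mixing it slightly with suppression, we may assume $I(X^m;Y^m)<mR$. Apply it independently to consecutive blocks, and use Lemma 2 with $\gamma=nR$ and $Q_n$ the product of the block output laws. By the ergodic theorem, the log-likelihood ratio at time $t$, divided by $t$, converges almost surely to a number below $R$. The probability that Lemma 2 suppresses any record therefore tends to zero. ∎

## IV. A Set of Prior Distributions

We return to i.i.d. records and suppose that the prior lies in a set $\Pi$. Let $D_n(\Pi,R)$ be the smallest worst-case distortion over $\Pi$ among real-time mechanisms with $\mathcal L(P)\leq nR$. Let $D^*=\sup_{\pi\in\Pi}D(\pi,R)$.

For one record, the formula for general sets in [2] equates the min-max distortion with the largest known-prior distortion. That identity needs an additional hypothesis, such as a common ordering of the symbols. For example, with $\Pi=\{(0.9,0.1),(0.1,0.9)\}$ and zero leakage, the two Hamming distortions are $0.5$ and $0.1$. We show that the identity holds asymptotically without such a hypothesis, even in real time.

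### A. Finite Sets

**Theorem 12.** Suppose $\Pi$ is finite and each of its members is regular at rate $R$. Then
$$
D_n(\Pi,R)=D^*+\Big(\max_{\pi\in\Pi:\ D(\pi,R)=D^*}\frac{c(\pi,R)}{b(\pi,R)}+o(1)\Big)\frac{\log n}n .
$$

*Proof.* *Lower bound:* apply Theorem 6 to each $\pi\in\Pi$.

*Upper bound:* put $n_0=\lceil(\log n)^{1/2}\rceil$ and $n_1=\lceil(\log n)^2\rceil$. Suppress the first $n_0$ records, and use them to estimate the prior by maximum likelihood. Release the next $n_1$ records with the mechanism of Section III-B for that estimate. Estimate the prior again from these $n_1$ records, and release the remaining records with the mechanism for the new estimate.

Even if both estimates are published, the leakage is at most $(n-n_0)R+2\log|\Pi|\leq nR$ for large $n$. For some $\epsilon>0$, the estimates are wrong with probabilities $O(e^{-\epsilon n_0})$ and $O(e^{-\epsilon n_1})$. Each estimate is independent of the records to which it is applied. Under every $\pi\in\Pi$, the excess distortion is thus at most
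$$
c(\pi,R)\log n+O\big(n_0+\log n_1+n_1e^{-\epsilon n_0}+ne^{-\epsilon n_1}\big)=\big(c(\pi,R)+o(1)\big)\log n.
$$
Taking the worst prior gives the result. ∎

### B. General Sets

**Proposition 13.** For every nonempty $\Pi$ and every $R>0$, we have $D_n(\Pi,R)\to D^*$. No regularity is required.

*Proof.* Only the upper bound needs proof. Fix $\epsilon>0$. For each $\pi$ in the closed simplex, mix an optimal test channel slightly with the uniform channel. This gives a strictly positive channel $V'$, with output law $Q'$, such that
$$
\mathbb E_{\pi V'}\log\frac{V'}{Q'}<R,\qquad \mathbb E_{\pi V'}d<D(\pi,R)+\epsilon .
$$
By compactness of the set of channels, $D(\cdot,R)$ is lower semicontinuous. Hence both inequalities persist, with $V'$ and $Q'$ fixed, on a closed ball around $\pi$. Finitely many of the concentric balls of half the radius cover the simplex.

Suppress the first $\lceil\sqrt n\rceil$ records, choose a half-radius ball containing their empirical distribution, and apply its channel to the remaining records. Use Lemma 2 with $\gamma=nR$, where $Q_n$ is the fixed prefix followed by the uniform mixture of the product laws of the $Q'$. Uniformly in the prior, with probability tending to one, the prior lies in the corresponding full ball. On this event, Hoeffding's maximal inequality shows that Lemma 2 suppresses a record with vanishing probability. The distortion is therefore at most $D(\pi,R)+\epsilon+o(1)$, uniformly in $\pi$. ∎

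## V. Ordering Classes of Privacy Mechanisms in Terms of Excess Distortion

The mechanism of Section III-B uses randomness and a private counter, but no future records. We now determine the value of each of these resources. A real-time mechanism has *no private memory* if its channel at time $t$ depends on the past only through $Y^{t-1}$. This class includes all record-by-record mechanisms.

**Theorem 14.** Suppose $\pi$ is regular at rate $R$, and impose $\mathcal L(P)\leq nR$. The smallest excess distortion $\Delta$ is:

1. $(\frac12+o(1))\log n$ over all mechanisms, including offline ones;
2. $(c(\pi,R)+o(1))\log n$ over real-time mechanisms;
3. at least $\epsilon n$, for some $\epsilon>0$, over real-time mechanisms that are deterministic or have no private memory.

Part 1 is the counterpart of the classical redundancy results [4], [5]. We include it so that all three classes are compared under the same hypothesis.

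*Proof.* Part 2 is Theorem 6.

For the lower bound in part 1, we may assume $\Delta=O(\log n)$. Then use (13) and (20) with $g=h=0$. Neither requires a real-time mechanism.

For the upper bound in part 1, suppose the type of $x^n$ lies in a small fixed neighborhood of $\pi$. Let $J=\sum_{t\leq n}(\mathsf E_X\xi)(x_t)$. Tilt $V^n(\cdot\mid x^n)$ exponentially so that $S_n$ has mean $s$, and apply the Berry–Esseen theorem. For a large constant $B$ and small $|s-J|/n$, this gives
$$
V^n(s\leq S_n\leq s+B\mid x^n)\geq n^{-1/2}e^{-C-C(s-J)^2/n}.
$$
Since $e^{nR}Q^n=V^ne^{-S_n}$, the set $\{y^n:S_n\geq s\}$ has $Q^n$-probability at least $e^{-nR}$ for
$$
s=-\tfrac12\log n-C'(1+J^2/n).
$$
Publish a sample of $Q^n$ conditioned on this set. The remaining inputs have exponentially small probability, and for them we publish a sample of $Q^n$. Then $P\leq e^{nR}Q^n$, and $\Delta\leq\frac12\log n+O(1)$ because $\mathbb EJ^2=O(n)$.

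For part 3, (13) and (14) give
$$
\sum_{t\leq n}\mathbb E\|P_t-\mu\|_1^2\leq C\Delta \tag{23}
$$
for every feasible real-time mechanism. If the mechanism is deterministic, each $P_t(\cdot\mid x)$ is a point mass, whereas $V(\cdot\mid x)$ is positive on $\mathcal Y_+$. Every term in (23) is then bounded below by a positive constant.

Finally, suppose there is no private memory, and let $V_t$ be the channel used at time $t$. For a channel $V'$ with output law $Q'$ under $\pi$, put
$$
\Phi(V')=\sum_{y:\,Q'(y)>0}Q'(y)\log\max_x\frac{V'(y\mid x)}{Q'(y)} .
$$
This function is continuous and nonnegative. Also $\Phi(V)>R$, because $\xi$ is not a function of $y$. Hence, for some $\epsilon'>0$ and all $V'$,
$$
\Phi(V')\geq R+\epsilon'-C\|\pi V'-\mu\|_1^2 .
$$
For each fixed output, the maximum over $x^n$ in $\mathcal L(P)$ factorizes over the records. Jensen's inequality and (23) then give
$$
nR\geq\mathcal L(P)\geq\sum_{t\leq n}\mathbb E\Phi(V_t)\geq n(R+\epsilon')-C\Delta ,
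$$
so $\Delta\geq\epsilon'n/C$. ∎

## VI. Conclusions

For regular i.i.d. priors on finite alphabets, we have determined the real-time maximal leakage-distortion tradeoff through its logarithmic term. Publishing on arrival increases the total distortion over $n$ records by $(c-\frac12+o(1))\,b^{-1}\log n$ compared with the best offline mechanism. The coefficient of this loss vanishes for uniform priors under Hamming distortion, and it can be arbitrarily large for nonuniform ones.

The results also clarify the role of randomness. Nearly deterministic mechanisms are optimal in the single-record problems of [2], [3], and deterministic block codes are asymptotically optimal offline. In real time, a regular prior requires both randomness and private memory to reach the distortion-rate function, and two counters suffice.

We have not determined the logarithmic term at nonregular rates, for infinite sets of priors, or for priors with memory. In those cases our results give only the first-order limit.

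## References

[1] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[2] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Optimal maximal leakage-distortion tradeoff," arXiv:2105.01033, 2021.

[3] B. Wu, A. B. Wagner, and G. E. Suh, "A case for maximal leakage as a side channel leakage metric," arXiv:2004.08035, 2020.

[4] R. Pilc, *Coding Theorems for Discrete Source-Channel Pairs*, Ph.D. dissertation, MIT, 1967.

[5] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, no. 1, 1997.

[6] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[7] M. Shateri, F. Messina, P. Piantanida, and F. Labeau, "Real-time privacy-preserving data release for smart meters," arXiv:1906.06427, 2019.

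[8] C. Weng and E. Nekouei, "Optimal real-time fusion of time-series data under Rényi differential privacy," arXiv:2602.21525, 2026.

[9] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, no. 5, 1982.

[10] R. Rogers, A. Roth, J. Ullman, and S. Vadhan, "Privacy odometers and filters: Pay-as-you-go composition," in *Advances in Neural Information Processing Systems*, 2016.

[11] A. Arlotto and X. Xie, "Logarithmic regret in the dynamic and stochastic knapsack problem with equal rewards," arXiv:1809.02016, 2018.

[12] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," arXiv:1912.08917, 2019.

[13] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[14] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, vol. 62, no. 4, 2017.

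[15] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems: Filtering and Control*. Springer, 1985.

[16] V. Erokhin, "ε-entropy of a discrete random variable," *Theory Probab. Appl.*, vol. 3, no. 1, 1958.

[17] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "Tunable measures for information leakage and applications to privacy-utility tradeoffs," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019.

[18] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, vol. 9, no. 3, 1973.
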